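# A Square-Root Law for Majority Vote Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many majority votes a receiver needs to estimate the mean of $n$ distributed vectors in $\mathbb R^d$, each $k$-sparse and of norm at most one. For $k=d$, voting on linear projections requires $\Omega(d/\epsilon)$ votes to reach $\ell_2$-error $\epsilon$. We show that nonlinear ballots break this barrier without feedback. For schemes with shared randomness and success probability $3/4$, we determine the optimal number of votes up to constant factors, for all $n,d,k$ and all $\epsilon\le10^{-3}$. For $k=d$ and $n\ge1/\epsilon$ it is $\Theta(d/\sqrt\epsilon)$. Our scheme uses $\pm1$ ballots and tolerates fixed levels of Gaussian noise and random bit flips, while the converse allows arbitrary real-valued ballots. We also prove that an exact histogram of $n$ items in $2\le d\le n$ bins costs $\Theta(\sqrt{nd})$ votes. These results assume that the ballots add coherently. For non-coherent votes over $M$ independent Rayleigh branches, we show that the same histogram costs $\sqrt{nd}+n/M^{1/4}$ votes, up to logarithmic factors.

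## I. Introduction

Over-the-air computation (AirComp) lets many devices transmit at once, so that the channel adds their messages. In its simplest form the access point (AP) keeps only the sign of the sum, which is the outcome of a majority vote. Such votes are used in sign-based gradient descent [2] and in one-bit wireless aggregation [3]. They can also be approximated by energy detection, without phase synchronization [4].

Most applications need a real-valued aggregate. Hellström, Jeong, Özgür, Fodor and Fischione [1] obtain one by voting on random linear projections and decoding with 1-bit compressed sensing (1bCS). Their scheme, majority vote compressed sensing (MVCS), is reported to estimate the direction of the sum within $\epsilon$ from $\mathcal O(kn\log(d)/\epsilon^2)$ non-coherent votes. They point out that a better decoder [7] may reduce the dependence on $\epsilon$ to $1/\epsilon$. Linear projections can go no further, even if every vote is counted perfectly.

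A device, however, may cast any function of its data as its ballot. This leaves the underlying question open: *what is the best tradeoff between accuracy and the number of votes?*

The answer is visible when each device holds one bit and the AP wants the fraction of ones. The obvious method tests this fraction against $1/\epsilon$ thresholds. Instead, halve the population at random, repeatedly. The estimate from a sample of nominal size $m$ differs from the estimate from its half by about $m^{-1/2}$. This difference is a multiple of $1/m$, and it is a signed tally that can be put to a vote. Hence about $\sqrt m$ thresholds find it exactly, and about $1/(\epsilon\sqrt m)$ thresholds find it within $\epsilon$. The cheaper option is most expensive at $m=1/\epsilon$, where it costs $1/\sqrt\epsilon$. The differences add up to the desired fraction, and every threshold is fixed in advance.

We develop this idea for sparse real vectors and prove that it is optimal. All schemes use shared randomness and no feedback, and succeed with probability at least $3/4$. Our results are the following.

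- For coherent votes and $\epsilon\le10^{-3}$, we find the optimal number of votes up to constant factors, for every $n$, $d$ and $k$ (Theorem 1). For dense vectors and $n\ge1/\epsilon$, it is $\Theta(d/\sqrt\epsilon)$, against $\Omega(d/\epsilon)$ for every linear scheme.
- For coherent votes, we find the cost of exact histogram estimation up to constant factors (Theorem 2). It is $\Theta(\sqrt{nd})$ for $2\le d\le n$, so that far fewer than $n$ votes can account for every device.
- For the non-coherent detector of [1], extended to $M$ Rayleigh branches, we show that this histogram costs $\sqrt{nd}+n/M^{1/4}$ votes up to logarithmic factors (Theorem 3).

## II. Background

### A. 1-bit Compressed Sensing

In 1bCS, a vector is estimated from the signs of linear measurements [5]. For exactly sparse vectors, efficient decoders reach error $\epsilon$ with a number of measurements that scales as $1/\epsilon$, up to logarithms [7]. A standard cell-counting argument, as in [6], shows that this scaling is necessary.

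**Proposition 1.** *Let $\mathbf x$ be uniform on the unit ball of $\mathbb R^d$. Suppose that the signs of $T$ affine functions, drawn independently of $\mathbf x$, determine $\mathbf x$ within $\epsilon$ with probability at least $3/4$. Then $T\ge d/(4\epsilon)-d$.*

*Proof.* Fix the functions. Their zero sets cut the ball into at most $(e(T+d)/d)^d$ cells. Each cell yields one estimate, which is accurate on a set of probability at most $\epsilon^d$. Hence $e\epsilon(T+d)/d\ge3/4$. ∎

Proposition 1 applies to every coherent voting scheme with affine ballots and $k=d$, since all devices may hold the same vector. Faster decay is known when later thresholds depend on earlier outcomes [8], which requires feedback.

### B. Threshold Functions and Multilevel Estimation

The closest antecedents come from circuit complexity. Kane and Williams [9] show that $\Theta(\sqrt n)$ threshold gates are necessary and sufficient for depth-two circuits to compute the parity of most $n$-bit inputs. Alman and Williams [10] combine recursive subsampling with exact evaluation in a window of width $\mathcal O(\sqrt n)$ to construct probabilistic polynomials. Our counter in Lemma 3 is a voting version of their recursion.

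We also use the telescoping sum of multilevel Monte Carlo [11], iterative hashing from sparse recovery [12], and random rotations from distributed mean estimation [13]. Lemma 6 is a version of the classical $\sqrt n$ bound on the total influence of a monotone function, for the entropy influences of Keller [14].

### C. Over-the-Air Computation

Our converses use the cut-set argument of Nazer and Gastpar [15], which reveals all messages but one to the receiver. We sum it over many cuts, and show that one vote cannot serve them all. Recent work on one-bit mean estimation [16], [17] and on sparse aggregation [18] treats separate messages from individual devices. We are not aware of an earlier characterization of the cost of mean estimation when each received bit is a vote.

## III. Multilevel Majority Vote Sensing

### A. System Model and Assumptions

Device $i\in\{1,\dots,n\}$ holds $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_0\le k$ and $\|\mathbf x_i\|_2\le1$, where $1\le k\le d$. The AP wants $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$. All parties share a random variable $\omega$ that is independent of the data. We call anything determined by $\omega$ *public*.

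In vote $t\in\{1,\dots,T\}$, device $i$ casts a ballot $s_i[t]\in\mathbb R$ that depends only on $(\mathbf x_i,\omega)$. The AP observes
$$
b[t]=\nu[t]\,\operatorname{sgn}\Big(\sum_{i=1}^n s_i[t]+z[t]\Big),\tag{1}
$$
where $\operatorname{sgn}(0)=+1$. Here $z[t]\sim\mathcal N(0,\sigma^2)$, and the sign $\nu[t]$ equals $-1$ with probability $p<1/2$. All noise variables are independent. The case $\sigma=p=0$ is an ideal vote, and $p=0$ is a phase-aligned Gaussian multiple-access channel with a one-bit receiver.

Ballots are *binary* if they lie in $\{-1,+1\}$. A scheme is *$\epsilon$-accurate* if, for all data, its output satisfies $\|\hat{\mathbf x}-\bar{\mathbf x}\|_2\le\epsilon$ with probability at least $3/4$.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change between lines. Constants in upper bounds on the number of votes may depend on $\sigma$ and $p$. RMS error means $(\mathbb E\|\text{error}\|_2^2)^{1/2}$.

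### B. Transmitter Baseband

Our scheme consists of *tests*. A test has public signs $\xi_i\in\{-1,0,1\}$ and a public threshold $\tau$. Each device computes a bit $v_i\in\{0,1\}$, and the test asks whether $\sum_i\xi_iv_i\ge\tau$.

**Lemma 1.** *If at most $\lceil n/2\rceil$ signs are non-zero, then $\mathcal O(\log(1/\eta))$ votes with binary ballots answer a test with error probability at most $\eta\le1/16$. Given the data and $\omega$, errors in different tests are independent.*

*Proof.* Let $m$ devices have $\xi_i\ne0$. Each of them casts $\xi_i(2v_i-1)$. The test then asks whether at least $a$ of them cast $+1$, for a public integer $a$. Its answer is known unless $1\le a\le m$.

Let exactly $\lceil n/2\rceil-a$ of the other devices cast $+1$, and the rest cast $-1$. This is possible because $0\le\lceil n/2\rceil-a\le n-m$. The integer $\sum_is_i$ is now non-negative exactly when the answer is yes.

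The probability that $b=+1$ is non-decreasing in this integer, and has a gap $c(\sigma,p)>0$ between $-1$ and $0$. Repeat the vote, compare the frequency of $+1$ with the midpoint of the gap, and apply Hoeffding's inequality. ∎

In all tests below, a device with zero data has $v_i=0$. We therefore split the devices into two halves and run each scheme twice, treating the data of one half as zero and setting its signs in the tests to zero. Adding the two outputs at most doubles the cost, the error and the failure probability. From now on we ignore the restriction in Lemma 1.

We repeatedly use *random halving*. Let $\xi_{i,j}$ be public, independent, uniform signs, and put
$$
\mathcal A_0=\{1,\dots,n\},\qquad \mathcal A_{j+1}=\{i\in\mathcal A_j:\xi_{i,j}=-1\}.
$$
For any numbers or vectors $y_i$,
$$
\sum_{i\in\mathcal A_j}y_i-2\sum_{i\in\mathcal A_{j+1}}y_i=\sum_{i\in\mathcal A_j}\xi_{i,j}y_i.\tag{2}
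$$
Each invocation of a lemma draws its auxiliary randomness afresh.

### C. Receiver Baseband

Suppose that one tally is tested against several thresholds, which cut the real line into cells. The AP selects a cell whose pattern of answers is nearest in Hamming distance to the observed pattern.

**Lemma 2.** *Let each test err with probability at most $\eta\le1/16$. The selected cell is $\ell\ge1$ cells away from the true one with probability at most $2(2\sqrt\eta)^\ell$. In particular, it is wrong with probability at most $8\sqrt\eta$.*

*Proof.* There are at most two cells at distance $\ell$. For one of them to be selected, at least half of the $\ell$ tests that separate it from the true cell must err. This has probability at most $2^\ell\eta^{\ell/2}$. ∎

The next lemma counts exactly at a square-root cost.

**Lemma 3.** *Let device $i$ hold an integer $w_i\ge0$, and let $S=\sum_iw_i$. For any $V\ge1$, there is a scheme with $\mathcal O(\sqrt V)$ votes that outputs $S$ except with probability at most $S/V+1/20$.*

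*Proof.* Let $v_{i,l}$ be the binary digit of $w_i$ with weight $2^l$. Define
$$
S_{l,j}=\sum_{i\in\mathcal A_j}v_{i,l},\qquad \Delta_{l,j}=\sum_{i\in\mathcal A_j}\xi_{i,j}v_{i,l}.
$$
Then $S=\sum_l2^lS_{l,0}$ and $\mathbb E\Delta_{l,j}^2=\mathbb ES_{l,j}=2^{-j}S_{l,0}$.

Put $J=\lceil\log_2(2V)\rceil$. The probability that $S_{l,\max\{J-l,0\}}\neq0$ for some $l$ is at most $\sum_l2^{l-J}S_{l,0}\le S/(2V)$. Outside this event, (2) gives
$$
S=\sum_{l+j<J}2^{l+j}\Delta_{l,j}.\tag{3}
$$
Let $K_{l,j}=\lceil(7V2^{-l-j/2})^{1/2}\rceil$. By Chebyshev's inequality, the probability that $|\Delta_{l,j}|>K_{l,j}$ for some $(l,j)$ is at most
$$
\sum_{l,j}\frac{2^{l-j/2}S_{l,0}}{7V}\le\frac S{2V}.
$$
For $l+j<J$, test $\Delta_{l,j}$ against every half-integer in $(-K_{l,j},K_{l,j})$, with error probability $(2^{-l-j}/640)^2$ per test. By Lemma 2, all selected cells are correct except with probability $\sum_{l,j}2^{-l-j}/80=1/20$. The AP outputs (3). The number of votes is at most
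$$
C\sum_{l+j<J}(l+j+1)K_{l,j}\le C(\sqrt V+J^3)=\mathcal O(\sqrt V).\qquad∎
$$

For vectors, the AP does not know in advance which coordinates are large. Hashing removes this difficulty.

**Lemma 4.** *Let the devices hold non-negative integer vectors whose sum $\mathbf f$ satisfies $\|\mathbf f\|_1\le N$ and $\|\mathbf f\|_0\le u$. Suppose that the AP is given a set $\mathcal U\supseteq\operatorname{supp}\mathbf f$ with $|\mathcal U|\le D$, where $1\le u\le\min\{N,D\}$. Then*
$$
\mathcal O\big(\sqrt{Nu}\,\log(2D/u)\big)
$$
*votes recover $\mathbf f$ with probability at least $0.99$. The ballots depend on $N,u,D$, but not on $\mathcal U$.*

*Proof.* Put $u_s=2^{-s}u$ and $\eta_s=1/(400(s+1)^2)$. There is one stage for each $s\ge0$ with $u_s\ge1$, with parameters
$$
B_s=\lceil20u_s\rceil,\qquad V_s=\frac{20N}{\eta_su_{s+1}},\qquad R_s=\Big\lceil8\log\frac D{\eta_su_{s+1}}\Big\rceil.
$$
Stage $s$ consists of $R_s$ independent trials. A trial assigns every coordinate independently and uniformly to one of $B_s$ buckets. It then applies Lemma 3, with parameter $V_s$, to the total in each bucket.

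The AP starts from $\hat{\mathbf f}_0=\mathbf0$ and keeps all estimates supported on $\mathcal U$. For $j\in\mathcal U$, each trial gives a candidate for $f[j]$: the output for the bucket of $j$, minus the entries of $\hat{\mathbf f}_s$ at the other coordinates in that bucket. Let $\hat f_{s+1}[j]$ be a median of the candidates.

Suppose that $\hat{\mathbf f}_s$ has at most $u_s$ wrong entries, as is true for $s=0$. A candidate is correct unless another wrong coordinate shares the bucket or the counter fails. If $f[j]\le V_s/20$, this has probability at most
$$
\frac{u_s}{B_s}+\frac{f[j]+N/B_s}{V_s}+\frac1{20}\le\frac14.
$$
The median is then wrong with probability at most $e^{-R_s/8}\le\eta_su_{s+1}/D$. Moreover, at most $20N/V_s=\eta_su_{s+1}$ coordinates have $f[j]>V_s/20$.

The expected number of wrong entries in $\hat{\mathbf f}_{s+1}$ is thus at most $2\eta_su_{s+1}$. By Markov's inequality, this number exceeds $u_{s+1}$ with probability at most $2\eta_s$. Since $\sum_s2\eta_s<0.01$ and $u_{s+1}<1$ at the last stage, the final estimate is exact with probability at least $0.99$. The cost is
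$$
C\sum_sR_sB_s\sqrt{V_s}\le C\sqrt{Nu}\,\log(2D/u)\sum_s(s+1)^22^{-s/2}.\qquad∎
$$

The last ingredient estimates a sum with random signs, whose size is known in advance to be small.

**Lemma 5.** *Let $\mathcal A$ be a public set of $m$ devices holding vectors $\mathbf y_i\in\mathbb R^d$ with $\|\mathbf y_i\|_2\le1$. Let $\xi_i$ be public, independent, uniform signs, independent of these vectors. For any $K>0$, the sum $\sum_{i\in\mathcal A}\xi_i\mathbf y_i$ can be estimated with RMS error at most $C\sqrt m/\max\{1,K\}$. This uses $\mathcal O(dK)$ votes, and none if $K\le1$.*

*Proof.* If $K\le1$ or $m=0$, output zero. Otherwise, first consider a scalar tally $\Delta=\sum_i\xi_iv_i$ with $\mathbb E\Delta^4\le\rho^4$, where $\rho>0$ is known. We claim that, for any $K'>0$, fewer than $K'$ tests estimate $\Delta$ with RMS error at most $C\rho/K'$.

Divide $(-\pi/2,\pi/2)$ into $\kappa=\lceil K'\rceil$ equal cells. Locate $\alpha=\arctan(\Delta/\rho)$ using $\kappa-1$ tests of error probability $1/16$. Output $\rho\tan\beta$, where $\beta$ is the midpoint of the selected cell.

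If that cell is $\ell$ cells from the true one, then $|\alpha-\beta|\le\pi(\ell+1)/\kappa$. Also $\cos\beta\ge1/\kappa$, so that $\cos\alpha\le(1+\kappa|\alpha-\beta|)\cos\beta$. Consequently,
$$
|\tan\alpha-\tan\beta|\le\frac{|\alpha-\beta|}{\cos\alpha\cos\beta}\le\frac{C(\ell+1)^2}{\kappa}\Big(1+\frac{\Delta^2}{\rho^2}\Big).
$$
Lemma 2 bounds the fourth moment of $\ell$ given $\Delta$, and the claim follows.

Now let $\mathbf O$ be a public, uniformly random orthogonal matrix. Fix a coordinate $j$ and put $a_i=\sqrt d\,(\mathbf O\mathbf y_i)[j]$, so that $\mathbb Ea_i^8\le105$. Expand the positive and negative parts in binary:
$$
a_i=\sum_{l\in\mathbb Z}2^l(v^+_{i,l}-v^-_{i,l}),\qquad \Pr(v^\pm_{i,l}=1)\le\pi_l\triangleq\min\{1,105\cdot2^{-8l}\}.
$$
The tallies $\Delta_l^\pm=\sum_{i\in\mathcal A}\xi_iv^\pm_{i,l}$ satisfy
$$
\mathbb E(\Delta_l^\pm)^4\le3\,\mathbb E\Big(\sum_iv^\pm_{i,l}\Big)^2\le3m^2\pi_l\triangleq\rho_l^4,
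$$
and $2^l\rho_l\le C\sqrt m\,2^{-|l|}$.

Apply the claim to $\Delta_l^\pm$ with $K'=2^{-|l|/2}K$. This uses $\mathcal O(K)$ tests in total. By Minkowski's inequality, it estimates $\sum_i\xi_ia_i$ with RMS error at most $C\sqrt m/K$. Do this for all $d$ coordinates, divide by $\sqrt d$, and undo the rotation. ∎

### D. The Information Carried by a Vote

We turn to the converse. For a tuple $W=(W_1,\dots,W_r)$, let $W_{-j}$ denote the tuple without $W_j$.

**Lemma 6.** *Let $X_1,\dots,X_r$ be independent real random variables, and let $\beta=\mathbf 1\{\sum_jX_j\ge\tau\}$. Then $\sum_jH(\beta\mid X_{-j})\le\sqrt r$.*

*Proof.* Write $X_j$ as a non-decreasing function of $U_j$, where the $U_j$ are independent and uniform on $(0,1)$. Let $p_j=\Pr(\beta=1\mid U_{-j})$. By monotonicity, $\beta=\mathbf 1\{U_j>1-p_j\}$ almost surely.

Put $\psi(x)=\log(x/(1-x))$. The integral of $\psi$ over $(1-p_j,1)$ is the binary entropy $H_b(p_j)$. Thus $H(\beta\mid X_{-j})=\mathbb E[\beta\psi(U_j)]$. The variables $\psi(U_j)$ are independent, with mean zero and variance $\pi^2/3$. Therefore
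$$
\sum_jH(\beta\mid X_{-j})\le\frac12\,\mathbb E\Big|\sum_j\psi(U_j)\Big|\le\frac{\pi}{2\sqrt3}\sqrt r.\qquad∎
$$

**Lemma 7.** *Form $r$ disjoint teams of devices. Let the data of team $j$ be determined by $W_j$, where the $W_j$ are independent and uniform on a finite set $\mathcal C$ with $|\mathcal C|\ge2$. Fix the data of all other devices. Suppose that, for every $j$, the AP could recover $W_j$ with probability at least $3/4$ if it were also given $W_{-j}$. Then*
$$
\frac r6\log|\mathcal C|\le\sum_{t=1}^T\sum_{j=1}^rI(W_j;b[t]\mid W_{-j},\omega)\le T\sqrt r.\tag{4}
$$

*Proof.* Fano's inequality gives
$$
I(W_j;\mathbf b\mid W_{-j},\omega)\ge\log|\mathcal C|-H_b(1/4)-\tfrac14\log(|\mathcal C|-1)\ge\tfrac16\log|\mathcal C|.
$$
The outcomes are independent given $(W,\omega)$, so the left side is at most $\sum_tI(W_j;b[t]\mid W_{-j},\omega)$. This proves the first inequality.

For the second, condition also on $z[t]$ and $\nu[t]$. They are independent of $(W,\omega)$, so this cannot decrease the mutual information. Apply Lemma 6 with $X_j$ equal to the total ballot of team $j$. ∎

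### E. The Optimal Number of Votes

Define
$$
G=\frac1\epsilon\sqrt{\frac dk},\qquad g=\min\{n,\ \epsilon^{-2},\ G\},\qquad \Phi=\min\{gk,\sqrt{gkd}\}\,\log\frac{2G}g.\tag{5}
$$
One can think of $g$ as the number of devices whose data must be summed exactly.

**Theorem 1.** *Let $n\ge1$, $1\le k\le d$ and $0<\epsilon\le10^{-3}$. On the channel (1), there is an $\epsilon$-accurate scheme with binary ballots and $T\le C(\sigma,p)\Phi$. Every $\epsilon$-accurate scheme, with arbitrary real ballots, has $T\ge c\Phi$ for a universal constant $c>0$.*

*Proof of achievability.* Let $C_0$ be a large constant and put $g_0=C_0\min\{\epsilon^{-2},G\}$. Let $m_j=2^{-j}n$. Choose the largest $J\ge0$ with $m_J\ge g_0$, or $J=0$ if there is none. Write $m=m_J$ and $K=\sqrt{mk/d}$. Then
$$
g\le m\le2C_0g,\qquad \frac1{K\sqrt m}=\frac{\epsilon G}m.\tag{6}
$$
Define $\boldsymbol\mu_j=m_j^{-1}\sum_{i\in\mathcal A_j}\mathbf x_i$. By (2),
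$$
\bar{\mathbf x}=\boldsymbol\mu_J+\sum_{j<J}\frac1{m_j}\sum_{i\in\mathcal A_j}\xi_{i,j}\mathbf x_i.\tag{7}
$$

*Step 1: the large samples.* Given $\mathcal A_j$, estimate the $j$th signed sum in (7) by Lemma 5 with parameter $2^{-(J-j)/4}K$. Since $\mathbb E|\mathcal A_j|=m_j=2^{J-j}m$, the total RMS error is at most
$$
\sum_{j<J}\frac{C\,2^{-(J-j)/4}}{\sqrt m\max\{1,K\}}\le C\min\Big\{\frac1{\sqrt m},\frac{\epsilon G}m\Big\}.
$$
The sum is empty if $J=0$. Otherwise $m\ge g_0$, and the bound is at most $C\epsilon/\sqrt{C_0}$.

*Step 2: the fine digits of the small sample.* Put
$$
L=\lceil\log_2(C_0G/g)\rceil,\qquad L'=\max\{L,\lceil\log_2(C_0/\epsilon)\rceil\}.
$$
Device $i$ rounds $\sqrt k\,\mathbf x_i$ toward zero to a vector $\mathbf q_{i,L'}\in2^{-L'}\mathbb Z^d$. For $l=L',\dots,L+1$, let $\sqrt k\,\mathbf y_{i,l}$ be the indicator vector of those entries of $\mathbf q_{i,l}$ that are odd multiples of $2^{-l}$. With a fresh public uniform sign $\zeta_{i,l}$, set
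$$
\mathbf q_{i,l-1}=\mathbf q_{i,l}-\zeta_{i,l}2^{-l}\sqrt k\,\mathbf y_{i,l}\ \in\ 2^{-(l-1)}\mathbb Z^d.
$$
Supports never grow, so $\|\mathbf y_{i,l}\|_2\le1$. Also, the vectors $\mathbf y_{i,l}$ are independent of the signs at level $l$. We obtain
$$
\boldsymbol\mu_J=\frac1{m\sqrt k}\sum_{i\in\mathcal A_J}\mathbf q_{i,L}+\sum_{l=L+1}^{L'}\frac{2^{-l}}m\sum_{i\in\mathcal A_J}\zeta_{i,l}\mathbf y_{i,l}+\mathbf e,\tag{8}
$$
where $\|\mathbf e\|_2\le2^{-L'}|\mathcal A_J|/m$. Since $\mathbb E|\mathcal A_J|^2\le2m^2$, the RMS value of $\mathbf e$ is at most $2\epsilon/C_0$.

Estimate the $l$th signed sum in (8) by Lemma 5 with parameter $2^{-(l-L)/2}K$. By (6), the total RMS error is at most
$$
\frac{C\,2^{-L}}{K\sqrt m}\le\frac{C\epsilon}{C_0}.
$$
Steps 1 and 2 use no votes if $mk\le d$, and $\mathcal O(dK)=\mathcal O(\sqrt{mkd})$ votes otherwise. In both cases their cost is $\mathcal O(\Phi)$.

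*Step 3: the coarse digits of the small sample.* We compute the first sum in (8) exactly. With probability at least $0.99$ we have $|\mathcal A_J|\le100m$, which we now assume. Put $N_0=100mk$ and $u_0=\min\{d,N_0\}$.

First apply Lemma 4, with $(N,u,D)=(N_0,u_0,d)$, to the indicator vectors of the supports of $\mathbf x_i$ for $i\in\mathcal A_J$. This gives the AP the union $\mathcal U_0$ of these supports, and $|\mathcal U_0|\le u_0$. Since $d/(gk)=\epsilon^2G^2/g\le(G/g)^2$, the cost is $\mathcal O(\sqrt{N_0u_0}\log(2G/g))$.

Next, split the positive and negative parts of each entry of $\mathbf q_{i,L}$ into an integer part and $L$ binary digits. This gives a non-negative integer vector with $2(L+1)$ entries per original coordinate. Its $\ell_1$-norm is at most $(L+2)k$, because
$$
\|\mathbf q_{i,L}\|_1\le\sqrt k\,\|\mathbf x_i\|_1+2^{-L}k\le2k.
$$
Apply Lemma 4 to these vectors, with $N=2(L+1)N_0$ and $u=D=2(L+1)u_0$, taking for $\mathcal U$ the entries associated with $\mathcal U_0$. The cost is $\mathcal O((L+1)\sqrt{N_0u_0})$. As $\sqrt{N_0u_0}=\min\{N_0,\sqrt{N_0d}\}$, both applications cost $\mathcal O(\Phi)$.

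Step 3 fails with probability at most $0.03$. For large $C_0$, the other errors have total RMS value at most $\epsilon/20$, and so exceed $\epsilon/2$ with probability at most $0.01$. Combining the two halves of the network, as in Section III-B, gives error at most $\epsilon$ with probability at least $0.92$. ∎

*Proof of the converse.* Put
$$
g'=\max\{1,\lfloor10^{-6}g\rfloor\},\qquad h=\min\{g',\lfloor d/k\rfloor\},\qquad r=\lfloor g'/h\rfloor,
$$
$$
N=hk,\qquad D=\lfloor d/N\rfloor,\qquad Q=\Big\lfloor\frac{\sqrt h}{6g'\epsilon}\Big\rfloor.
$$
If $h=g'$, then $\sqrt h/(g'\epsilon)=1/(\epsilon\sqrt{g'})\ge10^3$. Otherwise $h\ge d/(2k)$, and $\sqrt h/(g'\epsilon)\ge G/(\sqrt2g')\ge10^3/\sqrt2$. Hence $Q\ge64$. Moreover,
$$
DQ\ge\sqrt D\,Q\ge\sqrt{\frac d{2hk}}\cdot\frac{\sqrt h}{12g'\epsilon}\ge\frac G{17g}.
$$
Together these give $\log(DQ)\ge\frac12\log(2G/g)$.

Choose $N$ disjoint blocks of $D$ coordinates. A *symbol* is a vector on one block with a single non-zero entry, taken from $\{1,\dots,Q\}/(Q\sqrt k)$. There are $DQ$ symbols, at mutual distance at least $1/(Q\sqrt k)$. Greedy selection gives a code $\mathcal C$ of strings of $N$ symbols, with Hamming distance at least $N/2$ and
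$$
|\mathcal C|\ge\frac{(DQ)^N}{2^N(DQ)^{N/2}}\ge(DQ)^{N/3}.
$$

Form $r$ teams, each consisting of $h$ groups of $\lfloor n/g'\rfloor\ge n/(2g')$ devices. Give team $j$ a codeword $W_j\in\mathcal C$, and assign $k$ of its $N$ symbols to each group. Every device in a group holds the vector formed by these $k$ symbols, which is $k$-sparse and has norm at most one. All remaining devices hold zero.

Changing $W_j$ alone moves $\bar{\mathbf x}$ by at least
$$
\frac1{2g'}\cdot\frac{\sqrt{N/2}}{Q\sqrt k}=\frac{\sqrt h}{2\sqrt2\,g'Q}>2\epsilon.
$$
An accurate estimate and $W_{-j}$ therefore determine $W_j$. Lemma 7 gives $T\ge\sqrt r\,N\log(DQ)/18$. Finally,
$$
\sqrt r\,N\ge k\sqrt{g'h/2}\ge\tfrac12\min\{g'k,\sqrt{g'kd}\},
$$
and $g'\ge g/(2\cdot10^6)$. Thus $T\ge c\Phi$. ∎

**Remark 1.** The three possible values of $g$ give three regimes.

| Regime | Optimal number of votes |
|---|---|
| $n\ge\epsilon^{-2}$ and $\epsilon^2\ge k/d$ | $\Theta\big(k\epsilon^{-2}\log(2d\epsilon^2/k)\big)$ |
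| $n\ge G$ and $\epsilon^2\le k/d$ | $\Theta\big(d^{3/4}k^{1/4}\epsilon^{-1/2}\big)$ |
| $n\le\min\{\epsilon^{-2},G\}$ | $\Theta\big(\min\{nk,\sqrt{nkd}\}\log(2G/n)\big)$ |

In the first two regimes, the cost does not depend on $n$. For $k=d$, the optimal error decays as $(d/T)^2$ until it reaches $1/n$. Beyond that point, each further bit of precision costs $\Theta(d\sqrt n)$ votes.

**Remark 2.** Unlike MVCS, the scheme estimates the norm of the aggregate as well as its direction. Its confidence can be raised by making $\mathcal O(\log(1/\delta))$ independent runs and selecting an estimate that is within $2\epsilon$ of more than half of them. The error is then at most $3\epsilon$ with probability at least $1-\delta$.

## IV. Multilevel Votes Applied to Histogram Estimation

Now let each $\mathbf x_i$ be a one-hot vector indicating an item in $\{1,\dots,d\}$. The AP must recover the histogram $\sum_i\mathbf x_i$ exactly, with probability at least $3/4$ for all data.

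**Theorem 2.** *Let $d\ge2$ and $u=\min\{n,d\}$. On the channel (1), the optimal number of votes for exact histogram estimation is*
$$
\Theta\big(\sqrt{nu}\,\log(2d/u)\big).
$$
*The upper bound uses binary ballots, and the lower bound holds for real ballots. For $d\le n$, the cost is $\Theta(\sqrt{nd})$.*

*Proof.* For the upper bound, apply Lemma 4 with $N=n$ and $D=d$.

For the lower bound, put $h=\min\{n,\lfloor d/2\rfloor\}\ge u/3$ and form $r=\lfloor n/h\rfloor$ teams of $h$ devices. Choose $h$ disjoint blocks of $D=\lfloor d/h\rfloor$ bins. The $a$th device of each team draws its item uniformly from block $a$. The remaining devices hold a fixed item.

The histogram and the data of the other teams determine the data of any one team. Lemma 7 therefore applies with $|\mathcal C|=D^h$, and gives
$$
T\ge\tfrac16\sqrt r\,h\log D.
$$
Here $\sqrt r\,h\ge\sqrt{nu/6}$. Also $D\ge\max\{2,d/(2u)\}$, which gives $\log D\ge\frac13\log(2d/u)$. ∎

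## V. Histogram Estimation with Non-Coherent Votes

We now remove phase alignment. In each vote, device $i$ places energies $a_i^+,a_i^-\ge0$ on two orthogonal resources. Path loss is compensated and the noise power is one. The AP adds the received energies over $M$ independent Rayleigh branches, such as antennas, and keeps only the result of the comparison:
$$
b=\operatorname{sgn}(A^+\Gamma^+-A^-\Gamma^-),\qquad A^\pm=1+\sum_ia_i^\pm.\tag{9}
$$
The variables $\Gamma^\pm$ are $\mathrm{Gamma}(M,1)$, independent of each other and across votes.

The case $M=1$ is the detector of [1]. For that case, [1] obtains an exact histogram from $\mathcal O(n^4\log d)$ votes, subject to a conjectured correlation inequality.

Put $y=A^+/(A^++A^-)$. Since $\Gamma^-/(\Gamma^++\Gamma^-)$ has the $\mathrm{Beta}(M,M)$ distribution,
$$
\Pr(b=+1)=\Pr\big(\mathrm{Beta}(M,M)\le y\big)=\Pr\big(\mathrm{Bin}(2M-1,y)\ge M\big).\tag{10}
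$$
The next lemma is the counterpart of Lemma 6 under fading.

**Lemma 8.** *Let $W_1,\dots,W_r$ be independent and finite-valued. Suppose that $A^\pm$ are positive constants plus sums of non-negative functions of the individual $W_j$. Then the vote (9) satisfies*
$$
\sum_jI(W_j;b\mid W_{-j})\le\min\{\sqrt r,\ CM^{1/4}\log(2r)\}.
$$

*Proof.* Given $\Gamma^\pm$, the vote compares a sum of independent variables with a threshold. Lemma 6 gives the first bound.

For the second, put $\lambda=\log(A^+/A^-)$, let $\theta(\lambda)$ be the probability in (10), and define $\varphi=\arcsin\sqrt\theta$. This function increases from $0$ to $\pi/2$. For $X\sim\mathrm{Bin}(2M-1,y)$, we have $\theta'=\operatorname{Cov}(\mathbf 1\{X\ge M\},X)$. The Cauchy–Schwarz inequality then gives
$$
\varphi'=\frac{\theta'}{2\sqrt{\theta(1-\theta)}}\le\tfrac12\sqrt{\operatorname{Var}X}\le\sqrt M.\tag{11}
$$
Let $A_j^\pm$ and $\lambda_j$ be the values obtained when $W_j$ is replaced by an independent copy. Put $\delta_j=|\varphi(\lambda)-\varphi(\lambda_j)|$.

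*Reduction to $\delta_j$.* Let $q$ be $\theta(\lambda_j)$ clipped to $[1/(2r),1-1/(2r)]$. Since $q$ is independent of $W_j$ given $W_{-j}$,
$$
I(W_j;b\mid W_{-j})\le\mathbb E\,D_{\rm KL}\big(\mathrm{Ber}(\theta(\lambda))\,\|\,\mathrm{Ber}(q)\big).
$$
The likelihood ratios in this divergence are at most $2r$. For $0\le x\le2r$, we have $x\log x-x+1\le C\log(2r)(\sqrt x-1)^2$. The divergence is thus at most $C\log(2r)$ times the squared Hellinger distance.

The Hellinger distance is at most $|\varphi(\lambda)-\arcsin\sqrt q|$, because a chord is no longer than its arc. Clipping changes the arcsine by at most $C/\sqrt r$. Hence
$$
\sum_jI(W_j;b\mid W_{-j})\le C\log(2r)\Big(1+\sum_j\mathbb E\delta_j^2\Big).\tag{12}
$$
By (11), $\delta_j\le w_j^++w_j^-$, where
$$
w_j^\pm=\min\{2,\sqrt M\,|\log(A^\pm/A_j^\pm)|\}.
$$
By symmetry, it suffices to prove $\sum_j\mathbb E\delta_jw_j^+\le CM^{1/4}$.

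*Symmetrization.* Draw two copies of each $W_j$, and label them $W_j^0,W_j^1$ so that the second contributes at least as much to $A^+$. Let $\alpha_j\ge0$ be the difference of these contributions. With independent uniform bits $\chi_j$, use $W_j^{\chi_j}$ as the original and the other as its replacement. This preserves the joint distribution.

Fix all the pairs, and reindex so that $\alpha_1\ge\alpha_2\ge\cdots$. Both $A^+$ and $A_j^+$ exceed $\alpha_j\sum_{i<j}\chi_i$, and they differ by $\alpha_j$. Except with probability $Ce^{-cj}$, we have $\sum_{i<j}\chi_i\ge j/4$, and then
$$
w_j^+\le c_j\triangleq\min\{2,4\sqrt M/j\}.
$$
It follows that
$$
\sum_j\mathbb E\delta_jw_j^+\le C+\sum_jc_j\mathbb E\delta_j,\qquad \sum_jc_j^2\le C\sqrt M.\tag{13}
$$

For $s\in\mathbb R$, the function $f_s(\chi)=\mathbf 1\{A^+\ge e^sA^-\}$ is a linear threshold function of $\chi$. It is monotone, in one direction or the other, in each bit. The probability that flipping $\chi_j$ changes it is therefore
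$$
\iota_j(s)=2\,\big|\mathbb E[f_s(\chi)(2\chi_j-1)]\big|.
$$
Bessel's inequality gives $\sum_j\iota_j(s)^2\le1$. Since $\mathbb E\delta_j=\int\iota_j(s)\varphi'(s)\,ds$, we conclude that
$$
\sum_jc_j\mathbb E\delta_j\le\frac\pi2\Big(\sum_jc_j^2\Big)^{1/2}\le CM^{1/4}.
$$
Combining this with (12) and (13) completes the proof. ∎

**Theorem 3.** *Let $2\le d\le n$ and $M\ge1$. Every scheme for exact histogram estimation from the votes (9), with or without a power constraint, has*
$$
T\ge c\Big(\sqrt{nd}+\frac n{M^{1/4}\log n}\Big).
$$
*For every $\gamma>0$, there is such a scheme in which each device uses energy at most $2\gamma$ per vote and*
$$
T\le C(\gamma)\Big(\sqrt{nd}+\frac n{M^{1/4}}\Big)\log^8n.
$$

*Proof.* The first inequality in (4) used only that the votes are independent given the inputs, so it remains valid. Take the teams from Theorem 2, for which $rh\ge n/2$ and $D\ge2$. The two bounds in Lemma 8 then give the two terms of the converse.

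For achievability, we first implement a test with a half-integer threshold $\tau$. We may assume $|\tau|\le n$, since otherwise the answer is known. A device with $\xi_iv_i=\pm1$ places energy $\gamma$ on the corresponding resource. Every device also places $\gamma|\tau|/n$ on the resource opposite to the sign of $\tau$. Then
$$
A^+-A^-=\gamma\Big(\sum_i\xi_iv_i-\tau\Big).
$$
If $\sum_i|\xi_iv_i|+|\tau|\le\Lambda$, where $\Lambda\ge1$, then $|y-1/2|\ge c(\gamma)/\Lambda$. By Stirling's formula, the $\mathrm{Beta}(M,M)$ density is at least $c\sqrt M$ within distance $1/(4\sqrt M)$ of $1/2$. So (10) shows that the vote is correct with probability at least $1/2+c(\gamma)\min\{1,\sqrt M/\Lambda\}$. Repetition gives error probability $\eta$ with
$$
\mathcal O\big((1+\Lambda^2/M)\log(1/\eta)\big)\tag{14}
$$
votes.

Next we replace the counter of Lemma 3. Only inputs $w_i\in\{0,1\}$ are needed, since each device holds one item. Given $V\ge1$, put
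$$
Y=\min\{V,\sqrt M\},\qquad P=\lceil V/Y\rceil,\qquad Y'=6Y+\log_2(40P).
$$
Assign the devices independently and uniformly to $P$ batches. If $S\le V$, the count in a batch has mean at most $Y$. By the Chernoff bound, it exceeds $Y'$ with probability at most $2^{-Y'}\le1/(40P)$.

In each batch, run the scheme of Lemma 3 with parameter $5Y'$, implementing its tests by (14) with $\Lambda=CY'$. If the batch count is at most $Y'$, a run fails with probability at most $1/4$. Take the median of $\lceil8\log(40P)\rceil$ runs, and add the results over the batches.

When $S\le V$, the output is wrong with probability at most $1/20$. The guarantee $S/V+1/20$ of Lemma 3 therefore holds for every $S$. The number of votes is at most
$$
CP\log(2P)\sqrt{Y'}\,(1+Y'^2/M)\le C\big(\sqrt V+VM^{-1/4}\big)\log^4(2V).
$$

Use this counter in Lemma 4 with $N=n$ and $u=D=d$. There are $\mathcal O(\log n)$ stages, with $R_s=\mathcal O(s+1)$, $B_sV_s=\mathcal O(n(s+1)^2)$ and $\log(2V_s)=\mathcal O(\log n)$. The terms $\sqrt{V_s}$ contribute $\mathcal O(\sqrt{nd}\log^4n)$ votes, and the terms $V_sM^{-1/4}$ contribute $\mathcal O(nM^{-1/4}\log^8n)$. ∎

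**Remark 3.** Up to logarithmic factors, one branch gives no gain over polling the devices, and the full gain of coherent votes is reached at $M=(n/d)^2$. Diversity is also necessary for mean estimation. For $k=d$ and $1/n\le\epsilon\le10^{-3}$, combining Lemma 8 with the teams of Theorem 1 gives
$$
T\ge\frac{c\,d}{\epsilon M^{1/4}\log(1/\epsilon)}.
$$

**Remark 4.** The decoder of Theorem 3 never uses the batches or the halving signs, so the devices may draw them privately. Given the public hash functions, all devices then apply the same randomized encoder independently. The distribution of the AP's observations depends on the data only through the histogram, which is the privacy goal of [1].

## VI. Conclusion

We determined, up to constant factors, how many coherent majority votes are needed for sparse mean estimation and exact histogram estimation, with shared randomness and no feedback. The $1/\epsilon$ barrier of 1bCS comes from its linear measurements. For dense data and $n\ge1/\epsilon$, voting on differences between nested random samples achieves $\Theta(d/\sqrt\epsilon)$, and no choice of ballots does better. For non-coherent histogram estimation, the gain over polling grows as the fourth root of the diversity order until it meets the coherent limit, up to logarithmic factors.

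We have not optimized constants, and we make no claim about performance in small networks. The optimal cost of approximate mean estimation for general $M$ is not determined here, nor are the logarithmic factors in Theorem 3. It would also be interesting to know how much a limited number of feedback rounds can save.
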